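# The limits of greedy orderings as bounds for the integer knapsack problem

Claude

*Autonomous unpublished manuscript*

A greedy ordering ranks items by value per unit of a modified weight. If no feasible packing has modified weight above 1, the first item in the ordering gives an upper bound on the optimum. This paper determines how accurate the least such bound can be for a list of orderings chosen from the weights, before the values are known. With $n$ items and fixed $t\ge 0$, lists of length $O(n^t)$ guarantee any ratio of optimum to bound below $(2t+2)/(2t+3)$. Any fixed larger ratio requires length $\Omega(n^{t+1})$ in the worst case. For small fixed $\delta>0$, a linear relaxation in the original variables with ratio $1-\delta$ is shown to need $n^{\Theta(1/\delta)}$ inequalities in the worst case.

*integer knapsack problem; greedy orderings; valid inequalities; lower bounds*

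## 1. Introduction

A greedy heuristic for the integer knapsack problem supplies both a packing and an upper bound on the optimum. Suppose that at least $k$ units of every item fit. The bound from the density ordering then has worst-case ratio $k/(k+1)$ (Fisher [6]). Kohli and Krishnamurti [9] ranked each item instead by the value of a knapsack filled with that item alone. They proved that the optimum is at most $S_k$ times the largest of these total values, where

$$S_k=\sum_{i\ge1}\frac1{h(i)},\qquad h(1)=1,\quad h(2)=k+1,\quad h(i+1)=h(i)\,(h(i)+1)\ \ (i\ge2),$$

and that $S_k$ cannot be reduced. For $k=1$ the ratio is $1/S_1=0.5913\ldots$. They suggested using the two orderings together, and later showed that the better of the two greedy packings has ratio $(k+1)/(k+2)$ [10].

This paper asks how far the upper bound can be improved by using more orderings. We allow any ordering by value per unit of modified weight, provided that no packing has modified weight above 1. The modified weights may depend in any way on the true weights and the capacity, but not on the values. Both orderings above are of this kind, and a list of them yields the least of their bounds.

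The answer is a sequence of sharp thresholds. One ordering cannot guarantee more than $0.5913\ldots$. A bounded number can approach $2/3$, a linear number $4/5$, and a quadratic number $6/7$. In general, for every integer $t\ge1$ and every fixed ratio $r$ with

$$\frac{2t}{2t+1}<r<\frac{2t+2}{2t+3},$$

the shortest list that guarantees $r$ has length $\Theta(n^t)$ in the worst case. The tight examples have $k=1$. For general $k$ we find the first threshold, which is $(k+1)/(k+2)$.

Each set of modified weights is a valid inequality, so a list can also be used as a linear program. We show that this changes the exponent by at most a constant factor. For fixed $0<\delta<1/3$, a relaxation with ratio $1-\delta$ can always be written with $O(n^{1/(2\delta)})$ inequalities, and sometimes needs $\Omega(n^{1/(8\delta)-3/8})$.

The closest earlier results concern such relaxations. Faenza and Sanità [4] proved that, for small fixed $\delta$, polynomially many inequalities in the original variables do not suffice for the 0–1 knapsack problem. Additional variables make polynomial size possible (Bienstock [2], Pritchard [12]). For the integer problem, valid inequalities correspond to the dual feasible functions of bin packing. Fekete and Schepers [5] obtain ratio $3/4$ from $O(n)$ of them used jointly. Our lists of length $O(n)$ approach $4/5$, although with a much larger constant. Shim, Chopra and Cao [13] measure the loss caused by deleting particular facets of the master knapsack polytope, which reaches a factor of $3/2$. Our lower bounds instead count arbitrary valid inequalities. In other directions, Chirkov and Shevchenko [3] study packings with few item types, and Gehnen, Güven and Stocker [7] show that the total-value rule is optimal among deterministic online algorithms with removal.

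## 2. Lists of greedy orderings

Scale the capacity to 1. Item $i$ has weight $w_i\in(0,1]$ and value $v_i\ge0$. Put $k_i=\lfloor 1/w_i\rfloor$ and $k=\min_i k_i$. A *packing* is a nonnegative integer vector $x$ with $w\cdot x\le1$, and $Z(v)$ is the maximum of $v\cdot x$ over all packings.

A vector $a\ge0$ is *valid* if $a\cdot x\le1$ for every packing $x$. It orders the items by $v_i/a_i$, and the first item gives the bound

$$U(a,v)=\max_i v_i/a_i\ \ge\ Z(v).$$

To allow zero entries, define $U(a,v)$ as the least $U\ge0$ with $v\le Ua$, or $\infty$ if there is none. A *list* $A$ is a finite set of valid vectors. It gives two bounds,

$$U_A(v)=\min_{a\in A}U(a,v),\qquad U^*_A(v)=\max\{v\cdot x:\ x\ge0,\ a\cdot x\le1\text{ for all }a\in A\},$$

with performance ratios

$$r(A)=\inf_{v\ne0}\frac{Z(v)}{U_A(v)},\qquad r^*(A)=\inf_{v\ne0}\frac{Z(v)}{U^*_A(v)}.$$

Since $U_A^*\le U_A$, we have $r(A)\le r^*(A)$.

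Limits on $r^*$ apply to every linear relaxation in the original variables. Indeed, removing units from a packing leaves a packing, so the negative coefficients of a valid inequality can be replaced by zeros. This strengthens the inequality on $x\ge0$. The result is either trivial or can be scaled to have right-hand side 1.

The case of one ordering restates [9]. There it is proved that $Z(v)\le S_k\max_i k_iv_i$. Hence $a_i=1/(S_kk_i)$ is valid and has ratio at least $1/S_k$. Conversely, suppose that a single valid vector $a$ has ratio $r$. Giving value to item $i$ alone shows that $a_i\ge r/k_i$. Every packing therefore satisfies $r\sum_i x_i/k_i\le1$, and the examples of [9] bring this sum arbitrarily close to $S_k$.

Longer lists are built in two steps. Say that a set $B$ of items *$\varepsilon$-anchors* $v$ if, for every item $i$, some $j\in B$ satisfies

$$w_j\le w_i\quad\text{and}\quad v_j\ge v_i-\varepsilon .$$

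We call such a $j$ an anchor of $i$. Lemma 1 shows that $O(n^t)$ small sets of anchors serve all value vectors. Lemma 2 shows that, once the anchors are known, a bounded number of orderings suffices. Theorem 3 combines the two, and the example in Table 1 then shows that the result is tight.

**Lemma 1.** *Let $t\ge0$ be an integer and $\varepsilon=1/(2t+2)$. The weights determine a family $\mathcal B$ of at most $\binom{n+t}{t}$ sets, each of at most $2t+2$ items, with the following property. If $Z(v)=1$, there is a vector $v'\ge v$ with $Z(v')=1$ that is $\varepsilon$-anchored by a member of $\mathcal B$.*

**Proof.** Call item $i$ *small* if $w_i\le1/2$ and *large* otherwise. Sort the items by $p_i=\min\{w_i,1-w_i\}$, breaking ties in a fixed way. There are $\binom{n+t}{t}$ ways to cut this sequence into $t+1$ consecutive, possibly empty, blocks. For each of them, form a set from the lightest small item and the lightest large item of every block, where these exist. These sets make up $\mathcal B$.

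Let $Z(v)=1$, and let $f(c)$ be the optimal value for capacity $c\in[0,1]$. Then $f$ is nondecreasing, $f(1)=1$, and $f(c)+f(c')\le f(c+c')$ whenever $c+c'\le1$. Following the usual superadditive and complementary form of knapsack facets (see [1]), put

$$v'_i=\begin{cases}f(p_i)&\text{if $i$ is small},\\ 1-f(p_i)&\text{if $i$ is large}.\end{cases}$$

Since $v_i\le f(w_i)$ and $v_i+f(1-w_i)\le1$, we have $v'\ge v$.

Small units of total weight $c\le 1$ have $v'$-value at most $f(c)\le 1$. A packing contains at most one large unit. If it contains large item $i$, its small units weigh at most $p_i$, so its $v'$-value is at most $1-f(p_i)+f(p_i)$. Thus $Z(v')=1$.

The numbers $f(p_i)$ are nondecreasing along the sorted sequence. They lie in $[0,1/2]$, because $2f(1/2)\le1$. Dividing $[0,1/2]$ into $t+1$ intervals of length $\varepsilon$ therefore cuts the sequence into $t+1$ consecutive blocks. Two small items in one block differ in $v'$-value by at most $\varepsilon$, and so do two large items. The corresponding member of $\mathcal B$ thus $\varepsilon$-anchors $v'$. $\square$

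The next lemma replaces each item by the most valuable item of nearly the same weight. This can make a packing overflow. The weight classes are chosen so that exchanging a single unit for its anchor removes the overflow, however close together the weights are. Very light items are treated through their densities, as in Ibarra and Kim [8] and Lawler [11].

**Lemma 2.** *For positive integers $N$ and $M$ there is a constant $c(N,M)$ with the following property. For any set $B$ of at most $N$ items, the weights determine a set $G(B)$ of at most $c(N,M)$ nonnegative vectors such that, if $Z(v)=1$ and $B$ $\varepsilon$-anchors $v$, then some $g\in G(B)$ satisfies*

$$g\ge v\quad\text{and}\quad Z(g)\le1+\varepsilon+5/M.$$

**Proof.** We construct $G(B)$, select $g$, and then bound its value on an arbitrary packing.

(i) *Construction of $G(B)$.* A *slack* is the capacity left unused by a packing of at most $M$ units, all from $B$. There are at most $(M+1)^N$ slacks. A *mark* is a number

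$$w_j+\frac{p\,\sigma}{2M^2},\qquad j\in B,\quad \sigma\text{ a slack},\quad p=0,1,\dots,2M^2.$$

Divide the real line into *cells*: each mark is a cell, and so is each maximal open interval containing no mark. Two weights in one cell compare in the same way with every mark. The number of cells is bounded in terms of $N$ and $M$.

Call item $i$ *tiny* if $w_i\le1/M$ and *ordinary* otherwise. Let $G(B)$ consist of all vectors $g$ of the following form.

- On tiny items, $g_i=\rho w_i$ for a common $\rho\in\{0,1/M,2/M,\dots,2\}$.
- On ordinary items, $g_i$ lies in $\{0,1/M^2,2/M^2,\dots,1\}$ and depends only on the cell of $w_i$.

The size of $G(B)$ is bounded in terms of $N$ and $M$.

(ii) *Choice of $g$.* Since $k_iv_i\le1$ and $k_iw_i>1/2$, all values are at most 1 and all densities are at most 2. Let $\rho_0$ be the largest density of a tiny item, or 0 if there is none. Round it up to a multiple of $1/M$ to obtain $\rho$. For an ordinary item $i$, let $i^+$ be a most valuable ordinary item in the same cell. Round $v_{i^+}$ up to a multiple of $1/M^2$ to obtain $g_i$. Then $g\in G(B)$ and $g\ge v$.

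Fix a packing $x$. Let $i_1,\dots,i_m$ be its ordinary units, listed with repetition, so that $m<M$. Put $W=\sum_l w_{i_l}$ and $V=\sum_l v_{i_l^+}$. The tiny units weigh at most $1-W$, and hence

$$g\cdot x\le V+\rho_0(1-W)+2/M. \tag{1}$$

(iii) *There is a packing $y$ with $v\cdot y\ge V-\varepsilon$ and $w\cdot y\le W+1/(2M)$.*

Let $j_l\in B$ be an anchor of $i_l^+$. Its weight is a mark and is at most $w_{i_l^+}$, so it is also at most $w_{i_l}$. Put

$$u_l=w_{i_l}-w_{j_l}\ge0,\qquad \sigma=1-\sum_l w_{j_l}.$$

Then $\sigma$ is a slack, and $W=1-\sigma+\sum_l u_l$. In particular, $0\le u_l\le\sigma$. Some mark therefore lies in the closed interval from $w_{i_l}$ to $w_{i_l}+\sigma/(2M^2)$. It follows that

$$w_{i_l^+}\le w_{i_l}+\frac{\sigma}{2M^2}.$$

Replacing any of the units $i_l$ by $i_l^+$ thus adds at most $\sigma/(2M)$ in total weight.

*Case 1: $\sum_l u_l\le\sigma/2$.* Let $y$ consist of $i_1^+,\dots,i_m^+$. Its value is $V$ and its weight is at most $W+\sigma/(2M)$. It fits because $W\le1-\sigma/2$.

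*Case 2: $\sum_l u_l>\sigma/2$.* Some $l$ has $u_l>\sigma/(2M)$. Let $y$ consist of $j_l$ and the units $i_{l'}^+$ with $l'\ne l$. Its value is at least $V-\varepsilon$. Its weight is at most $W-u_l+\sigma/(2M)\le W$.

(iv) *The bound on $Z(g)$.* Add to $y$ as many units of a densest tiny item as fit, if there is such an item. This adds value at least

$$\rho_0\,(1-w\cdot y-1/M)\ \ge\ \rho_0(1-W)-3/M.$$

Since $Z(v)=1$, we obtain $V+\rho_0(1-W)\le1+\varepsilon+3/M$. Together with (1), this gives $g\cdot x\le1+\varepsilon+5/M$. $\square$

**Theorem 3.** *Let $t\ge0$ be an integer and $\eta>0$. For any $n$ weights there is a list $A$ of length $O(n^t)$ with*

$$r(A)\ge\frac{2t+2}{2t+3}-\eta .$$

*The implied constant depends only on $t$ and $\eta$.*

**Proof.** Take $\varepsilon=1/(2t+2)$, $N=2t+2$ and $M=\lceil5/\eta\rceil$. Let $A$ consist of the vectors $g/Z(g)$ with $0\neq g\in G(B)$ and $B\in\mathcal B$. These are valid, and there are at most $c(N,M)\binom{n+t}{t}$ of them.

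Scale $v$ so that $Z(v)=1$. Lemmas 1 and 2 give $v\le v'\le g$ for one of these vectors $g$, with $Z(g)\le1+\varepsilon+5/M$. Hence $U_A(v)\le Z(g)\le1+\varepsilon+\eta$, and $r(A)\ge1/(1+\varepsilon)-\eta$. $\square$

For rational weights and fixed $t$ and $\eta$, such a list can be built in polynomial time. One starts with $\eta/2$ and replaces each $Z(g)$ by a sufficiently close upper estimate from the approximation scheme in [11].

Table 1 gives the worst-case example, scaled to integer weights. Its parameters are positive integers $T$ and $L$, and

$$q=2T+1,\qquad H=4qL,\qquad\text{capacity } C=qH+6L-1.$$

There are $T$ groups, each consisting of $L$ pairs of items. The two items of a pair exceed the capacity by exactly 1. A vector $\tau\in\{1,\dots,L\}^T$ selects one pair from each group, and the value vector $v^\tau$ is positive only on the selected pairs.

**Table 1.** Worst-case example for lists of orderings ($1\le j\le T$, $1\le l\le L$)

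| Item | Level | Weight | Value under $v^\tau$ |
|---|---|---|---|
| $s(j,l)$ | $j$ | $jH+3L+l$ | $j$ if $l=\tau_j$, otherwise 0 |
| $b(j,l)$ | $q-j$ | $(q-j)H+3L-l$ | $q-j$ if $l=\tau_j$, otherwise 0 |

To obtain exactly $n\ge2T$ items, take $L=\lfloor n/(2T)\rfloor$ and add duplicate items of value zero. Equally spaced levels also appear in the facets studied in [13]. The strategy of showing that each inequality serves few members of a large family is also used in [4].

Write $a(i)$ for the entry of $a$ at item $i$. Given $\eta>0$, say that $a$ *detects* the pair $(j,l)$ if

$$a(s(j,l))+a(b(j,l))\ge1+\eta .$$

**Lemma 4.** *In the example of Table 1:*

(i) *A collection of units fits if and only if its total level is at most $2T$, or it consists of one unit of $s(j,l')$ and one of $b(j,l)$ with $l'<l$. Consequently $Z(v^\tau)=2T$.*

(ii) *A valid vector detects at most $1/(2\eta)$ pairs in each group.*

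**Proof.** (i) Each weight exceeds $H$ times its level by an amount between $2L$ and $4L$. A collection of level at most $2T$ has at most $2T$ units, and so weighs at most $2TH+8TL<qH$. A collection of level above $q$ weighs at least $(q+1)H>C$.

A collection of level exactly $q$ has at least two units. With three or more, it weighs at least $qH+6L>C$. With two, it consists of some $s(j,l')$ and $b(j,l)$, and weighs $C+1+l'-l$. This proves the first claim.

A packing of level $q$ contains at most one selected item. Hence $Z(v^\tau)\le2T$, and $b(1,\tau_1)$ attains this value.

(ii) Suppose that $a$ detects $(j,l_1),\dots,(j,l_p)$, where $l_1<\dots<l_p$. For $i<p$, the items $s(j,l_i)$ and $b(j,l_{i+1})$ fit together. Also $a(b(j,l_1))\le1$, and $a(s(j,l_p))\le1/2$ because two units of that item fit. Summing $a$ over all $2p$ items gives

$$p(1+\eta)\le(p-1)+1+\tfrac12 .$$

Thus $p\le1/(2\eta)$. $\square$

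**Theorem 5.** *Let $t\ge0$ and $n\ge2t+2$ be integers. There are $n$ weights such that, for every $\eta>0$,*

$$r(A)\ge\frac{2t+2}{2t+3}+\eta\quad\text{implies}\quad |A|\ge\left(2\eta\left\lfloor\frac n{2t+2}\right\rfloor\right)^{t+1}.$$

**Proof.** Use Table 1 with $T=t+1$, so that $r(A)\ge(1+\eta)\,2T/q$. For each $\tau$ we have $Z(v^\tau)=2T$. Some $a\in A$ therefore has $U(a,v^\tau)\le q/(1+\eta)$, that is,

$$a\ge(1+\eta)\,v^\tau/q.$$

Each selected pair has total value $q$, so $a$ detects all $T$ selected pairs. By Lemma 4(ii), a given $a$ can do this for at most $(2\eta)^{-T}$ of the $L^T$ vectors $\tau$. Hence $|A|\ge(2\eta L)^T$. $\square$

A linear program can combine inequalities that detect different pairs, so this argument does not apply to $r^*$. The next proof uses more groups and shows that some single inequality must still detect more than half of the selected pairs.

**Theorem 6.** *Let $t\ge1$ and $n\ge4t$ be integers. There are $n$ weights such that, for every $\eta>0$,*

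$$r^*(A)\ge\frac{8t+2}{8t+3}+\eta\quad\text{implies}\quad |A|\ge4^{-t}\left(2\eta\left\lfloor\frac n{4t}\right\rfloor\right)^{t+1}.$$

**Proof.** Use Table 1 with $T=2t$, so that $q=4t+1$. Fix $\tau$ and write $s_j=s(j,\tau_j)$ and $b_j=b(j,\tau_j)$. Let $x^\tau$ consist of one unit of every selected item and $t$ further units of $s_1$. Then

$$v^\tau\cdot x^\tau=Tq+t=t(2q+1).$$

(i) *If a valid vector $a$ detects at most $t$ selected pairs, then $a\cdot x^\tau\le q/2+t\eta$.*

Choose groups $j_1<\dots<j_t$ that include all those whose selected pair is detected. The following collections have level $2T$, so they are packings:

- one unit of $b_{j_1}$, with $j_1-1$ units of $s_1$;
- for $1\le i<t$, one unit each of $s_{j_i}$ and $b_{j_{i+1}}$, with $j_{i+1}-j_i-1$ further units of $s_1$;
- two units of $s_{j_t}$, with $2(T-j_t)$ further units of $s_1$.

Add the inequalities $a\cdot x\le1$ for these packings, multiplying the last by $1/2$. The added units of $s_1$ sum to $T-t=t$, so

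$$\sum_{i=1}^t\big(a(s_{j_i})+a(b_{j_i})\big)+t\,a(s_1)\le t+\tfrac12 .$$

Each of the other $t$ selected pairs contributes less than $1+\eta$ to $a\cdot x^\tau$. The total is at most $2t+\frac12+t\eta$, as claimed.

(ii) *For every $\tau$, some $a\in A$ detects at least $t+1$ selected pairs.*

Otherwise, by (i), the point $x^\tau/(q/2+t\eta)$ is feasible for the linear program. Since $Z(v^\tau)=4t$, this gives the contradiction

$$r^*(A)\le\frac{4t\,(q/2+t\eta)}{t(2q+1)}=\frac{8t+2+4t\eta}{8t+3}<\frac{8t+2}{8t+3}+\eta .$$

(iii) *Counting.* There are at most $4^t$ ways to choose $t+1$ of the $2t$ groups. By Lemma 4(ii), a given $a$ satisfies (ii) for at most $4^t(2\eta)^{-(t+1)}L^{t-1}$ of the $L^{2t}$ vectors $\tau$. Hence $|A|\ge4^{-t}(2\eta L)^{t+1}$. $\square$

For lists of bounded length, $r$ and $r^*$ have the same limit, and it can be found for every $k$. It equals the joint ratio of the two greedy packings in [10]. For $k=1$ it also agrees with the factor $3/2$ in [13].

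**Theorem 7.** *Fix $k\ge1$, and consider weights with $\min_i k_i=k$.*

(i) *There is a list of two vectors with $r^*\ge(k+1)/(k+2)$. For every positive integer $M$, there is a list of at most $M$ vectors with $r\ge(1-1/M)(k+1)/(k+2)$.*

(ii) *For every $n\ge2$ there are $n$ such weights for which, for every $\eta>0$, a list with $r^*\ge(k+1)/(k+2)+\eta$ has at least $(k+1)\eta\lfloor n/2\rfloor$ members.*

**Proof.** (i) Call item $i$ *heavy* if $k_i=k$ and *light* otherwise. Put $d_i=1/k$ for heavy items and $d_i=0$ for light ones. Both $w$ and $d$ are valid.

Let $x\ge0$ satisfy $w\cdot x\le1$ and $d\cdot x\le1$. Its heavy part is a convex combination of packings $y$, each either empty or made of $k$ units of one heavy item. If there is no light item, then $v\cdot x\le Z(v)$. Otherwise let $j$ be a densest light item. Then $v\cdot x$ is at most the same convex combination of the numbers

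$$v\cdot y+\frac{v_j}{w_j}\,(1-w\cdot y).$$

Completing $y$ with units of $j$ shows that each of these is at most $Z(v)+v_j$. Since $(k+1)v_j\le Z(v)$, the first claim follows.

Let $U^*$ be the value of this linear program. By duality, $v\le U^*(\lambda w+(1-\lambda)d)$ for some $\lambda\in[0,1]$. Take the list of valid vectors

$$a^p=\frac{p\,w+(M-p)\,d}{M},\qquad p=0,\dots,M-1.$$

For $p=\lceil\lambda(M-1)\rceil$ we have $a^p\ge(1-1/M)(\lambda w+(1-\lambda)d)$. This proves the second claim.

(ii) For $1\le l\le\lfloor n/2\rfloor$, put $\beta_l=\beta\,(k+1)^{2l}$, and take items $s_l$ and $b_l$ of respective weights

$$\frac1{k+1}-\beta_l\qquad\text{and}\qquad\frac1{k+1}+(k+1)\beta_l .$$

Choose $\beta>0$ so small that all weights lie strictly between $1/(k+2)$ and $1/k$. Add a duplicate item if $n$ is odd.

Give $s_l$ value $1/(k+1)$, give $b_l$ value $1/k$, and give all other items value zero. No packing has $k+2$ units. Any $k+1$ units of $s_l$ and $b_l$ that include $b_l$ weigh at least $1+\beta_l$. The optimal value is therefore 1.

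Let $x^l$ consist of $k$ units of $b_l$ and one of $s_l$. Its value is $(k+2)/(k+1)$. Some $a\in A$ must have $a\cdot x^l\ge1+\eta$. Otherwise $x^l/(1+\eta)$ would be feasible for the linear program, giving $r^*(A)\le(1+\eta)(k+1)/(k+2)$, which is below the assumed ratio.

Suppose that one vector $a$ does this for $l_1<\dots<l_p$. For $i<p$, one unit of $s_{l_{i+1}}$ fits with $k$ units of $b_{l_i}$. Also $k\,a(b_{l_p})\le1$ and $a(s_{l_1})\le1/(k+1)$. Hence $p(1+\eta)\le p+1/(k+1)$, so $p\le1/((k+1)\eta)$. The bound on $|A|$ follows. $\square$

**Corollary 8.** *Fix $0<\delta<1/3$. Any $n$ weights admit a linear relaxation in the original variables with $O(n^{1/(2\delta)})$ inequalities whose ratio is at least $1-\delta$ for all values. Some weights require $\Omega(n^{1/(8\delta)-3/8})$ inequalities besides $x\ge0$. The implied constants depend on $\delta$.*

**Proof.** For the first claim, apply Theorem 3 with $t=\lfloor1/(2\delta)\rfloor$, for which $1/(2t+3)<\delta$.

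For the second, let $t\ge0$ be the largest integer with $8t+3<1/\delta$. Theorem 6 gives the lower bound $\Omega(n^{t+1})$ if $t\ge1$, and Theorem 7(ii) with $k=1$ gives it if $t=0$. By the choice of $t$, we have $t+1\ge1/(8\delta)-3/8$. $\square$

Table 2 collects the results for unrestricted weights. The middle column is the supremum of the ratios $r$ that lists of the given length can guarantee. The corresponding supremum for $r^*$ lies between the two columns. The upper limits in the row for $O(n^t)$ hold for all lists of length $o(n^{t+1})$.

**Table 2.** Worst-case ratios by length of list

| Length of list | Supremum of $r$ | Upper limit on $r^*$ |
|---|---|---|
| 1 (from [9]) | 0.5913555 | 0.5913555 |
| $O(1)$ | 0.6666667 | 0.6666667 |
| $O(n)$ | 0.8000000 | 0.9090909 |
| $O(n^2)$ | 0.8571429 | 0.9473684 |
| $O(n^3)$ | 0.8888889 | 0.9629630 |
| $O(n^t)$ | $(2t+2)/(2t+3)$ | $(8t+2)/(8t+3)$ |

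The middle column has a simple explanation. As the capacity grows from 0 to $1/2$, the normalized optimal value rises by at most $1/2$. A list of length $O(n^t)$ can locate $t$ points of this rise among the weights, leaving $t+1$ pieces of height at most $1/(2t+2)$. Lemma 2 shows that the error is essentially the height of one piece. Table 1 places $t+1$ jumps of exactly this height at independent positions.

## 3. Conclusion

The total-value ordering gives the best worst-case bound available from one valid vector chosen without knowledge of the values. Further orderings improve it only in steps. A bounded number brings the ratio arbitrarily close to $2/3$, and each later term of the sequence $4/5, 6/7, 8/9,\dots$ costs another factor of $n$. These limits concern the upper bounds that orderings provide. They do not restrict algorithms that construct a bound after seeing the values.

Three questions remain. Our theorems do not decide whether $O(n^t)$ orderings can attain $(2t+2)/(2t+3)$ exactly. For $k\ge2$, only the first threshold has been found. Finally, for linear relaxations the exponent of $n$ is asymptotically between $1/(8\delta)$ and $1/(2\delta)$ as $\delta\to0$, and we have not determined the constant.

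## References

[1] J. Aráoz, L. Evans, R.E. Gomory and E.L. Johnson, "Cyclic group and knapsack facets", *Math. Program.* **96**, 377–408 (2003).

[2] D. Bienstock, "Approximate formulations for 0–1 knapsack sets", *Oper. Res. Lett.* **36**, 317–320 (2008).

[3] A.Yu. Chirkov and V.N. Shevchenko, "On the approximation of an optimal solution of the integer knapsack problem by optimal solutions of the integer knapsack problem with a restriction on the cardinality", *Diskretn. Anal. Issled. Oper., Ser. 2* **13**(2), 56–73 (2006).

[4] Y. Faenza and L. Sanità, "On the existence of compact ε-approximated formulations for knapsack in the original space", arXiv:1503.04717 (2015).

[5] S.P. Fekete and J. Schepers, "New classes of fast lower bounds for bin packing problems", *Math. Program.* **91**, 11–31 (2001).

[6] M.L. Fisher, "Worst-case analysis of heuristic algorithms", *Management Sci.* **26**, 1–17 (1980).

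[7] M. Gehnen, K. Güven and M. Stocker, "Stealing from the dragon's hoard: Online unbounded knapsack with removal", arXiv:2509.19914, revised version.

[8] O.H. Ibarra and C.E. Kim, "Fast approximation algorithms for the knapsack and sum of subset problems", *J. Assoc. Comput. Mach.* **22**, 463–468 (1975).

[9] R. Kohli and R. Krishnamurti, "A total-value greedy heuristic for the integer knapsack problem", *Oper. Res. Lett.* **12**, 65–71 (1992).

[10] R. Kohli and R. Krishnamurti, "Joint performance of greedy heuristics for the integer knapsack problem", *Discrete Appl. Math.* **56**, 37–48 (1995).

[11] E.L. Lawler, "Fast approximation algorithms for knapsack problems", *Math. Oper. Res.* **4**, 339–356 (1979).

[12] D. Pritchard, "An LP with integrality gap 1+ε for multidimensional knapsack", arXiv:1005.3324 (2010).

[13] S. Shim, S. Chopra and W. Cao, "The worst case analysis of strong knapsack facets", *Math. Program.* **162**, 465–493 (2017).
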